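\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{babel}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{remark}{Remark}
\setcitestyle{authoryear,open={(},close={)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\ev}{\mathbf{e}}

\title{A short proof of convergence for the discrete time approximation of a COGARCH(p,q) model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Iacus, Mercuri and Rroji that the first jump discretization of a COGARCH(p,q) model converges to the model in the Skorokhod metric on a bounded time interval. The driving process has mean zero and unit variance, a normalization that the scheme requires. For compound Poisson noise the proof works path by path and yields almost sure convergence. A second moment computation extends the result, in probability, to every L\'evy process with this normalization and no Gaussian part, under the usual condition on the jump thresholds.
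\end{abstract}

\section{Introduction}

The COGARCH(1,1) model of \citet{KLM} carries the feedback between returns and variance in a GARCH series over to continuous time. \citet{KV} obtained it as a limit in law of GARCH(1,1) series. \citet{MMS} used the first jump approximation of \citet{SM} to construct such series on the probability space of the model. They proved convergence in probability in the Skorokhod metric and based a pseudo-likelihood estimator on the construction. \citet{BKM} adapted their proof to an asymmetric model. \citet{Stelzer} treated first jump approximations of general L\'evy driven equations by showing that the approximating noise has uniformly controlled variations. Related limits, for schemes built on L\'evy increments, are given by \citet{ABZ}.

Models of higher order are due to \citet{BCL}. The corresponding convergence result, for compound Poisson noise, is Theorem~9 of \citet{IMR15}; a journal version appeared as \citet{IMR18}. We compare only with the preprint. Its proof passes through two intermediate state processes and a theorem on random products, and takes three of its four steps from \citet{MMS}. It also assumes that the jump times eventually lie on the deterministic grid, whereas almost surely none of them does.

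In this paper we prove that theorem directly. After multiplication by $e^{-Bt}$, where $B$ is the drift matrix, the recursion for the state is exactly an Euler scheme for a Stieltjes integral equation. We compare it with the true solution at the grid points only. One fact about Riemann sums, used once for the variance and once for the returns, and one Gronwall inequality then suffice. The proof needs no intermediate approximating process, stochastic calculus or tightness argument, and no result from the papers on approximation cited above.

The tools are classical: variation of constants, the consistency and stability argument for Euler schemes, and the sampling of c\`adl\`ag paths as in \citet[Section~12]{Bill}. Viewing a scheme as an equation driven by perturbed noise is the approach of \citet{KP} and \citet{Stelzer}. Our contribution is to reduce the theorem to an elementary deterministic instance of it.

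Section~\ref{sec:pre} contains two facts about c\`adl\`ag functions. Section~\ref{sec:main} proves almost sure convergence for normalized compound Poisson noise and explains why the normalization is needed. Section~\ref{sec:gen}, which the main proof does not use, proves convergence in probability for normalized pure jump noise. This includes the extension to finite variation indicated by \citet{IMR15}.

\section{Preliminaries}
\label{sec:pre}

Fix $T>0$. For each $n$ let $0=t_0<t_1<\dots<t_{N_n}=T$ be a deterministic partition, and suppose that
\[
\Delta t_n:=\max_i h_i\to0,\qquad\text{where } h_i:=t_i-t_{i-1}.
\]
We omit the index $n$ from $t_i$, $h_i$ and other quantities attached to a cell $(t_{i-1},t_i]$. For a function $A$ we write $\delta_iA:=A_{t_i}-A_{t_{i-1}}$. Integrals $\int_0^t$ are over $(0,t]$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

\begin{defn}
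The Skorokhod distance between c\`adl\`ag functions $X,Z:[0,T]\to\R^d$ is
\[
\rho(X,Z):=\inf_\lambda\Big\{\sup_t\|X_t-Z_{\lambda(t)}\|+\sup_t|\lambda(t)-t|\Big\},
\]
where $\lambda$ ranges over the increasing homeomorphisms of $[0,T]$.
\end{defn}

To prove convergence of step functions in this distance, it is enough to look at the grid.

\begin{thm}\label{thm:grid}
Let $Z$ be c\`adl\`ag, and let $Z^n$ be constant on each $[t_{i-1},t_i)$. If $\max_k\|Z^n_{t_k}-Z_{t_k}\|\to0$, then $\rho(Z^n,Z)\to0$.
\end{thm}

\begin{proof}
Let $\varepsilon>0$. Since $Z$ is c\`adl\`ag, there are $0=s_0<\dots<s_r=T$ such that $Z$ oscillates by at most $\varepsilon$ on each $[s_j,s_{j+1})$. Let $s_j'$ be the first grid point that is $\ge s_j$. For large $n$ these points are distinct. The piecewise linear map $\lambda$ with $\lambda(s_j')=s_j$ then satisfies $|\lambda(t)-t|\le\Delta t_n$. If $t\in[s_j',s_{j+1}')$, both $\lambda(t)$ and the last grid point $\le t$ belong to $[s_j,s_{j+1})$. As also $\lambda(T)=T$, we get $\rho(Z^n,Z)\le\max_k\|Z^n_{t_k}-Z_{t_k}\|+\varepsilon+\Delta t_n$.
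\end{proof}

The second fact is that Riemann sums tolerate small errors in both factors.

\begin{thm}\label{thm:riemann}
Let $H:[0,T]\to\R^d$ and $A:[0,T]\to\R$ be c\`adl\`ag, with $A$ of finite variation. Suppose that $H_{i,n}\in\R^d$ and $y_{i,n}\in\R$ satisfy
\[
\max_i\|H_{i,n}-H_{t_{i-1}}\|\to0,\qquad \sum_i|y_{i,n}-\delta_iA|\to0.
\]
Then
\[
\max_k\Big\|\sum_{i\le k}H_{i,n}\,y_{i,n}-\int_0^{t_k}H_{s-}\dd A_s\Big\|\to0.
\]
\end{thm}

\begin{proof}
Put $\bar H^n_s:=H_{i,n}$ for $s\in(t_{i-1},t_i]$. These functions are uniformly bounded, and $\bar H^n_s\to H_{s-}$ for each $s\in(0,T]$ because $s-\Delta t_n\le t_{i-1}<s$. The maximum in question is at most
\[
\max_i\|H_{i,n}\|\sum_i|y_{i,n}-\delta_iA|+\int_0^T\|\bar H^n_s-H_{s-}\|\,|\mathrm{d}A_s|.
\]
The first term tends to zero by hypothesis, and the second by dominated convergence.
\end{proof}

\section{Main Result}
\label{sec:main}

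Let $L$ be a L\'evy process with L\'evy measure $\Pi$ and no Gaussian part, normalized by
\begin{equation}\label{eq:norm}
E(L_1)=0,\qquad E(L_1^2)=\int z^2\,\Pi(\mathrm{d}z)=1.
\end{equation}
This is the standing assumption of \citet{MMS}; \citet{IMR15} state it in their Section~4. We call $L$ \emph{compound Poisson} if $\Pi$ is finite. In that case
\[
L_t=\sum_{s\le t}\Delta L_s-\mu t,\qquad \mu:=\int z\,\Pi(\mathrm{d}z),
\]
so jumps with nonzero mean are allowed and are compensated by a drift.

Write $S_t:=[L,L]^d_t=\sum_{s\le t}(\Delta L_s)^2$. The COGARCH(p,q) equations of \citet{BCL} are
\begin{equation}\label{eq:model}
\mathrm{d}G_t=\sqrt{V_t}\dd L_t,\qquad V_t=\alpha_0+\av^\top Y_{t-},\qquad
\mathrm{d}Y_t=BY_{t-}\dd t+\ev\,V_t\dd S_t,
\end{equation}
with $G_0=0$ and $Y_0$ a random vector in $\R^q$ independent of $L$. Here $\alpha_0>0$, $\av=(a_1,\dots,a_p,0,\dots,0)^\top$, $\ev=(0,\dots,0,1)^\top$, and $B$ is the $q\times q$ companion matrix with last row $(-b_q,\dots,-b_1)$. We read $\sqrt v$ as $\sqrt{\max(v,0)}$. This changes nothing when the variances are nonnegative, and no further condition on the parameters is then needed.

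To define the scheme, put $\bar\Pi(m):=\Pi(\{|z|>m\})$ and take thresholds $m_n>0$ with
\begin{equation}\label{eq:thr}
m_n\to0,\qquad \Delta t_n\,\bar\Pi(m_n)\to0.
\end{equation}
The second condition is automatic for compound Poisson noise. In general it follows from the condition $\Delta t_n\bar\Pi^2(m_n)\to0$ of \citet{MMS} and \citet{IMR15}. We take $n$ large enough that $\bar\Pi(m_n)>0$.

Let $J_i$ be the first jump of $L$ in $(t_{i-1},t_i]$ with modulus greater than $m_n$, and let $J_i=0$ if there is none. Almost surely $L$ has no jump at a grid point, so the choice of endpoints is immaterial. Let $v_i$ and $\eta_i>0$ be the mean and the standard deviation of $J_i$, and set
\[
\epsilon_{i,n}:=\frac{J_i-v_i}{\eta_i},\qquad x_i:=\sqrt{h_i}\,\epsilon_{i,n}.
\]
Starting from $G_{0,n}=0$ and $Y_{0,n}=Y_0$, the scheme of \citet{IMR15} is
\begin{equation}\label{eq:scheme}
\begin{aligned}
G_{i,n}&=G_{i-1,n}+\sqrt{V_{i-1,n}}\;x_i,\qquad V_{i,n}=\alpha_0+\av^\top Y_{i,n},\\
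Y_{i,n}&=\big(I+x_i^2\,\ev\av^\top\big)e^{Bh_i}Y_{i-1,n}+\alpha_0x_i^2\,\ev.
\end{aligned}
\end{equation}
Let $Z^n$ be the step process that equals $(G_{i,n},V_{i,n})$ at $t_i$ and is constant on each $[t_{i-1},t_i)$. Since $\rho$ is a distance between c\`adl\`ag paths, we compare $Z^n$ with the c\`adl\`ag version of $(G,V)$, namely
\[
Z_t:=(G_t,V_{t+}),\qquad V_{t+}=\alpha_0+\av^\top Y_t.
\]

The number of jumps of modulus greater than $m_n$ in the $i$-th cell is Poisson with mean $h_i\bar\Pi(m_n)$. Given this number, their sizes are independent with law $\mathbf 1_{|z|>m_n}\Pi(\mathrm{d}z)/\bar\Pi(m_n)$. Hence, for $r=1,2$,
\begin{equation}\label{eq:mom}
E(J_i^r)=\frac{1-e^{-h_i\bar\Pi(m_n)}}{\bar\Pi(m_n)}\int_{|z|>m_n}z^r\,\Pi(\mathrm{d}z)
=(1+o(1))\,h_i\int_{|z|>m_n}z^r\,\Pi(\mathrm{d}z),
\end{equation}
by \eqref{eq:thr}. Here and below, all $o(\cdot)$ terms are uniform in $i$. The next result is all that we need to know about the innovations.

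\begin{thm}\label{thm:noise}
If $L$ is compound Poisson and \eqref{eq:norm}, \eqref{eq:thr} hold, then almost surely
\[
\sum_i|x_i-\delta_iL|\to0\qquad\text{and}\qquad\sum_i|x_i^2-\delta_iS|\to0.
\]
\end{thm}

\begin{proof}
By \eqref{eq:mom}, $v_i=(\mu+o(1))h_i$ and $\eta_i^2=(1+o(1))h_i$. Therefore
\begin{equation}\label{eq:x}
x_i=(1+o(1))J_i-(\mu+o(1))h_i.
\end{equation}
Fix a path with finitely many jumps in $[0,T]$. For large $n$, every jump has modulus greater than $m_n$ and no cell contains two of them. Then $\delta_iL=J_i-\mu h_i$ and $\delta_iS=J_i^2$, and $\sum_i|J_i|$ does not depend on $n$. Since $\sum_ih_i=T$, the first claim follows from \eqref{eq:x}. The same formula shows that $\max_i|x_i-J_i|\to0$ while $\sum_i|x_i+J_i|$ stays bounded. This gives the second claim.
\end{proof}

We can now prove Theorem~9 of \citet{IMR15}, with almost sure convergence in place of convergence in probability.

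\begin{thm}\label{thm:main}
If $L$ is compound Poisson and \eqref{eq:norm}, \eqref{eq:thr} hold, then $\rho(Z^n,Z)\to0$ almost surely, and hence in probability.
\end{thm}

\begin{proof}
Fix a path on which the two limits of Theorem~\ref{thm:noise} hold. The rest of the argument is deterministic.

\smallskip\noindent\emph{Step 1: the recursion is an Euler scheme.}
Put
\[
U_t:=e^{-Bt}Y_t,\qquad U_{k,n}:=e^{-Bt_k}Y_{k,n},\qquad
F(t,u):=\big(\alpha_0+\av^\top e^{Bt}u\big)\,e^{-Bt}\ev.
\]
Applying the product rule to \eqref{eq:model}, and multiplying the last line of \eqref{eq:scheme} by $e^{-Bt_i}$, we obtain
\begin{equation}\label{eq:euler}
U_t=Y_0+\int_0^tF(s,U_{s-})\dd S_s,\qquad
U_{k,n}=Y_0+\sum_{i\le k}F(t_i,U_{i-1,n})\,x_i^2.
\end{equation}
On $[0,T]\times\R^q$ the function $F$ is continuous, and it is Lipschitz in $u$ with constant $K:=\|\av\|e^{2\|B\|T}$.

\smallskip\noindent\emph{Step 2: the variance.}
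The c\`adl\`ag path $U$ is bounded, and $F$ is uniformly continuous on bounded sets. So Theorem~\ref{thm:riemann} applies with $A=S$, $y_{i,n}=x_i^2$, $H_t=F(t,U_t)$ and $H_{i,n}=F(t_i,U_{t_{i-1}})$. It gives
\[
R_n:=\max_k\Big\|Y_0+\sum_{i\le k}F(t_i,U_{t_{i-1}})\,x_i^2-U_{t_k}\Big\|\to0.
\]
By \eqref{eq:euler}, the errors $d_k:=\|U_{k,n}-U_{t_k}\|$ satisfy $d_k\le R_n+K\sum_{i\le k}x_i^2d_{i-1}$. Induction on $k$ (the discrete Gronwall inequality) yields
\[
d_k\le R_n\prod_{i\le k}(1+Kx_i^2)\le R_n\exp\Big(K\sum_ix_i^2\Big).
\]
Since $\sum_ix_i^2\to S_T<\infty$, we conclude that
\begin{equation}\label{eq:V}
\max_k|V_{k,n}-V_{t_k+}|\le\|\av\|e^{\|B\|T}\max_kd_k\to0.
\end{equation}

\smallskip\noindent\emph{Step 3: the returns.}
By \eqref{eq:V} and the uniform continuity of the square root, Theorem~\ref{thm:riemann} also applies with $A=L$, $y_{i,n}=x_i$, $H_t=\sqrt{V_{t+}}$ and $H_{i,n}=\sqrt{V_{i-1,n}}$. As $H_{s-}=\sqrt{V_s}$, its conclusion is
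\begin{equation}\label{eq:G}
\max_k|G_{k,n}-G_{t_k}|\to0.
\end{equation}
By \eqref{eq:V}, \eqref{eq:G} and Theorem~\ref{thm:grid}, $\rho(Z^n,Z)\to0$.
\end{proof}

\begin{remark}
The statement in \citet{IMR15} mentions only $E(L_1^2)<\infty$, but \eqref{eq:norm} must be understood. Indeed, let $L$ be any nonzero compound Poisson process with $E(L_1)=\gamma$ and $\operatorname{Var}(L_1)=\sigma^2<\infty$. Its innovations $\epsilon_{i,n}$ are those of $\hat L_t:=(L_t-\gamma t)/\sigma$ with thresholds $m_n/\sigma$. By Theorem~\ref{thm:main}, the scheme converges almost surely to the model driven by $\hat L$. This identifies the limit for every such $L$. With $Y_0=0$, the two return processes equal $\sqrt{\alpha_0}\,L$ and $\sqrt{\alpha_0}\,\hat L$ up to and including the first jump. They therefore differ with positive probability unless $\gamma=0$ and $\sigma=1$.
\end{remark}

\section{Extension to a General Pure Jump Driving Process}
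\label{sec:gen}

When $\Pi$ is infinite, Steps~1 and~2 are unchanged. We replace Theorem~\ref{thm:noise} by a moment computation and Step~3 by Doob's inequality. We use the basic properties of the stochastic integral with respect to the square integrable martingale $L$ \citep[see][]{Protter}, in the usual filtration $(\mathcal F_t)$ generated by $Y_0$ and $L$.

\begin{thm}\label{thm:gen}
If $L$ is a L\'evy process with no Gaussian part and \eqref{eq:norm}, \eqref{eq:thr} hold, then $\rho(Z^n,Z)\to0$ in probability.
\end{thm}

\begin{proof}
We first show that
\begin{equation}\label{eq:L2}
\sum_iE|x_i^2-\delta_iS|\to0,\qquad \sum_iE(x_i-\delta_iL)^2\to0.
\end{equation}
Let $\mu_n:=\int_{|z|>m_n}z\,\Pi(\mathrm{d}z)$. By the Cauchy--Schwarz inequality $\mu_n^2\le\bar\Pi(m_n)$, so $h_i^2\mu_n^2=o(h_i)$. By \eqref{eq:mom}, $|v_i|\le h_i|\mu_n|$ and $E(J_i^2)=h_i+o(h_i)$. Hence $\eta_i^2=h_i+o(h_i)$ and
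\begin{equation}\label{eq:xJ}
E(x_i-J_i)^2=\big(\sqrt{h_i}-\eta_i\big)^2+v_i^2=o(h_i).
\end{equation}
Another use of Cauchy--Schwarz gives $E|x_i^2-J_i^2|=o(h_i)$. Since $J_i^2\le\delta_iS$ and $E(\delta_iS)=h_i$, we also have $E|J_i^2-\delta_iS|=o(h_i)$. This proves the first limit in \eqref{eq:L2}.

For the second, write $\delta_iL=J_i+J_i'+M_i$, where $J_i'$ is the sum of the remaining jumps of modulus greater than $m_n$ in the cell. Given the number of such large jumps, their sizes are i.i.d., so $E(J_iJ_i')\ge0$. By the L\'evy--It\^o decomposition, $M_i$ is independent of $J_i$ and has mean $-h_i\mu_n$. Thus $E(J_i\,\delta_iL)\ge E(J_i^2)-h_i^2\mu_n^2$, and
\[
E(\delta_iL-J_i)^2\le h_i-E(J_i^2)+2h_i^2\mu_n^2=o(h_i).
\]
Together with \eqref{eq:xJ}, this proves the second limit.

It suffices to show that every subsequence has a further one along which $\rho(Z^n,Z)\to0$ almost surely. By \eqref{eq:L2} we may assume that $\sum_i|x_i^2-\delta_iS|\to0$ almost surely. Steps~1 and~2 use nothing else about the innovations, so \eqref{eq:V} holds almost surely. Put $\bar V^n_s:=V_{i-1,n}$ for $s\in(t_{i-1},t_i]$. Then almost surely $\bar V^n_s\to V_s$ for all $s\in(0,T]$.

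Fix $C>0$, let $f(v):=\min(\sqrt v,C)$, and consider
\[
D_{k,n}:=\sum_{i\le k}f(V_{i-1,n})(x_i-\delta_iL)+\int_0^{t_k}\big(f(\bar V^n_s)-f(V_s)\big)\dd L_s.
\]
Both terms are square integrable martingales in $k$; for the first, note that $x_i-\delta_iL$ is centered and independent of $\mathcal F_{t_{i-1}}$. Doob's inequality and the It\^o isometry give
\[
E\max_kD_{k,n}^2\le8C^2\sum_iE(x_i-\delta_iL)^2+8E\int_0^T\big(f(\bar V^n_s)-f(V_s)\big)^2\dd s.
\]
The right side tends to zero by \eqref{eq:L2} and bounded convergence. Almost surely on the event $\{\sup_{t\le T}V_{t+}<C^2\}$, the truncation has no effect for large $n$, by \eqref{eq:V}, and then $D_{k,n}=G_{k,n}-G_{t_k}$ for all $k$. The probability of this event tends to one as $C\to\infty$. Hence \eqref{eq:G} holds in probability, and so almost surely along a further subsequence. Theorem~\ref{thm:grid} completes the proof.
\end{proof}

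\end{document}
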